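# A Short Proof of the Optimality of Hierarchical Minimum Cut Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu and Leahy cluster a finite undirected graph with nonnegative arc capacities by condensing subgraphs, building a tree, and deleting its lightest arcs. Their main result is that this minimizes the largest maximum flow between clusters, provided that the deleted arcs are lighter than the condensation threshold. Their argument relies on the theorem of Gomory and Hu and on the workings of its algorithm. We give a self-contained proof in which one condensation lemma justifies both kinds of condensation and also yields the existence of equivalent trees. The link is that a smallest minimum cut with at least two vertices can be represented by a star around its vertex of largest degree. The proof allows ties and any choice of subgraphs and local equivalent trees.**

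***Index Terms*—Clustering, flow and cut equivalent tree, Gomory–Hu theorem, minimum cut, subgraph condensation.**

## I. Introduction

MINIMUM CUTS give a natural way to cluster data whose similarities are recorded as arc capacities. Wu and Leahy [1] seek a partition into $K$ clusters for which the largest maximum flow between two clusters is least. They obtain one from an equivalent tree of the graph. They then show that a smaller tree, assembled hierarchically from subgraphs, serves equally well when only cuts below a given threshold are needed. This result is spread over Corollaries 1 and 2, Theorems 4–6, and Section III-B of [1]. It is collected here as Theorem 2.

The proof in [1] takes the theory of equivalent trees as given. Known routes to that theory include 1) the algorithm of Gomory and Hu [2] and its variant by Gusfield [3], which maintain an invariant while a tree of vertex sets is refined; 2) the short induction in Schrijver's book [4, Sec. 15.4], which proves a stronger statement about sets of terminals; and 3) the recent proofs of DeVos, Rogers, and Wesolek [5], which use uncrossed minimum bases of the cut space. After any of these, the condensations of [1] still have to be justified.

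Here the order is reversed. We first justify one operation: condense a set into one of its own vertices, find a tree for the smaller graph, and attach a tree on the set at that vertex. The hierarchical algorithm repeats this operation with subtrees of local trees. Repeating it with stars proves that equivalent trees exist.

Several ingredients are old. The inequality in case (a) of Lemma 3 is the uncrossing argument of [2], and representing a set by one of its vertices is familiar from [3]. Case (b) is the idea of Theorem 4 of [1]. Lemma 2 adapts the usual argument for single-link clustering [6, Sec. 4.7]. It is folklore that a star is an equivalent tree when every pair has a one-vertex minimum cut, and Fleiner and Frank [7] use induction on a nontrivial minimum cut for the cactus representation. What appears to be new is the star step in the proof of Theorem 1, and the resulting derivation of the whole result from one operation.

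Section II shows how flows and optimal partitions are read from a tree. Section III constructs the trees and proves the main theorem. Section IV compares the proof with earlier ones.

## II. Formulation

### A. Review of Cuts and Equivalent Trees

Let $G$ be an undirected graph on a set $V$ of $M$ vertices, with finite nonnegative arc capacities. It need not be connected. A *cut* is a set $X\subseteq V$. Its value $d(X)$ is the total capacity of the arcs with exactly one end in $X$. The *degree* of a vertex is $d(v)=d(\{v\})$. Counting the contribution of each arc gives

$$d(X)=d(V\setminus X),\qquad d(X\cap Y)+d(X\cup Y)\le d(X)+d(Y).\tag{1}$$

A cut *separates* two vertices if it contains exactly one of them. For $u\ne v$, let $F(u,v)$ be the least value of a cut separating $u$ and $v$. A cut attaining it is a *minimum cut* for that pair. By the Ford–Fulkerson theorem [8], $F(u,v)$ is the maximum flow between $u$ and $v$. We use this fact only to interpret $F$. Subscripts indicate the graph when necessary.

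A cut separating the ends of a sequence of distinct vertices separates two consecutive ones, so

$$F(v_0,v_k)\ge\min_{1\le i\le k}F(v_{i-1},v_i).\tag{2}$$

Let $T$ be a tree on $V$, whose arcs need not belong to $G$. Deleting an arc $e=uv$ leaves two subtrees, whose vertex sets are the *sides* of $e$. The *weight* $w(e)$ is the value in $G$ of either side. Thus $w(e)\ge F(u,v)$. The arc is *exact* if equality holds, and $T$ is an *equivalent tree* if all its arcs are exact.

Fix a threshold $0\le\tau\le\infty$ and write $[a]=\min(a,\tau)$. The arc $e=uv$ is *$\tau$-exact* if $[w(e)]=[F(u,v)]$, that is, if it is exact or $F(u,v)\ge\tau$. The tree is *$\tau$-equivalent* if all its arcs are $\tau$-exact. Equivalent trees are the case $\tau=\infty$.

*Lemma 1:* Let $T$ be $\tau$-equivalent, and let $e$ be a lightest arc on the path in $T$ between distinct vertices $u$ and $v$. Then $[F(u,v)]=[w(e)]$.

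*Proof:* A side of $e$ separates $u$ and $v$, so $F(u,v)\le w(e)$. Applying (2) along the path gives $F(u,v)\ge[w(e)]$. □

Consequently $T$ has the following two properties.

1) If $F(u,v)<\tau$, a lightest arc on the path between $u$ and $v$ has weight $F(u,v)$, and its sides are minimum cuts for $u,v$.
2) If $F(u,v)\ge\tau$, no arc on that path is lighter than $\tau$.

Both properties survive the contraction of arcs of weight at least $\tau$, after which the tree nodes stand for sets of vertices. Following [1], we call a tree with these properties *partially equivalent* at threshold $\tau$.

### B. The Clustering Criterion and Its Optimum

A *$K$-partition* divides $V$ into $K$ nonempty clusters, where $2\le K\le M$. Its *cost* is

$$J(P)=\max\{F(u,v): u\text{ and }v\text{ lie in different clusters of }P\}.$$

*Lemma 2:* Let the arcs $e_1,\dots,e_{M-1}$ of a $\tau$-equivalent tree have weights $w_1\le\dots\le w_{M-1}$. Let $P_K$ be the partition obtained by deleting $e_1,\dots,e_{K-1}$. Then

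$$[w_{K-1}]\le J(P_K)\le w_{K-1},$$

and every other $K$-partition $Q$ satisfies $J(Q)\ge[w_K]$.

*Proof:* Any two clusters of $P_K$ lie on opposite sides of a deleted arc, which gives the upper bound. The ends of $e_{K-1}$ lie in different clusters, which gives the lower bound.

If $Q$ kept together the ends of every surviving arc, its $K$ clusters would be unions of the $K$ clusters of $P_K$, forcing $Q=P_K$. So $Q$ separates the ends of some $e_j$ with $j\ge K$, and $J(Q)\ge[w_j]\ge[w_K]$. □

One could instead measure the flow between two clusters by taking all of one as source and all of the other as sink. This cannot lower the cost, and the proof of the upper bound still applies. Our results therefore hold for that criterion too.

## III. Hierarchical Construction

### A. A Condensation Lemma

Let $s\in B\subseteq V$. To *condense $B$ into $s$* is to merge the vertices of $B$ into one vertex, still called $s$, discarding loops and adding the capacities of parallel arcs. The resulting graph $G/B$ has vertex set $V'=(V\setminus B)\cup\{s\}$. Its cuts correspond to the cuts of $G$ that do not split $B$, and have the same values.

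*Lemma 3:* Suppose that either

(a) $B$ is a minimum cut for $s$ and some $t\notin B$, or

(b) $F(u,v)\ge\tau$ for all distinct $u,v\in B$.

Then, for all distinct $u,v\in V'$, including pairs that contain $s$,

$$[F_{G/B}(u,v)]=[F_G(u,v)].\tag{3}$$

Moreover, let $T'$ be a $\tau$-equivalent tree of $G/B$ and let $R$ be any tree on $B$. Then $T'\cup R$ is a tree on $V$ in which the arcs of $T'$ keep their weights and are $\tau$-exact for $G$.

*Proof:* Condensation only removes cuts, so $F_{G/B}\ge F_G$. To prove (3) we may therefore assume $F_G(u,v)<\tau$. Take a minimum cut $X$ for $u,v$ in $G$, complemented if necessary so that $s\in X$. The cut $X\cup B$ does not split $B$, and it separates $u$ and $v$ because it agrees with $X$ on $V'$. It suffices to show that $d(X\cup B)\le d(X)$.

In case (a), $X\cap B$ separates $s$ and $t$, so $d(X\cap B)\ge d(B)$, and (1) gives the inequality. In case (b), $X$ cannot split $B$ because $d(X)<\tau$, so $X\cup B=X$.

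The trees $T'$ and $R$ share only $s$. Hence their union is a tree, and each arc of either keeps its side not containing $s$. The arcs of $T'$ thus keep their weights, and by (3) they remain $\tau$-exact. □

### B. Existence of Equivalent Trees

*Theorem 1 (Gomory and Hu [2]):* Every finite undirected graph with nonnegative capacities has an equivalent tree.

*Proof:* Take $\tau=\infty$ and use induction on $M$. For $M\le2$ the only tree is equivalent. For $M\ge3$, any minimum cut or its complement has at least two vertices. Among all minimum cuts with at least two vertices, over all pairs, choose one, $B$, with the fewest vertices. Say it is a minimum cut for $s\in B$ and $t\notin B$. Let $r$ be a vertex of $B$ of largest degree in $G$.

Let $v\in B\setminus\{r\}$. By Lemma 3(a), condensing $V\setminus B$ into $t$ preserves $F(r,v)$. So $r,v$ have a minimum cut contained in $B$. This cut omits one of $r,v$, so by the choice of $B$ it is $\{r\}$ or $\{v\}$. Since $d(r)\ge d(v)$,

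$$F(r,v)=d(v)\qquad\text{for all }v\in B\setminus\{r\}.\tag{4}$$

Next, $B$ is a minimum cut for $r,t$. This is clear if $r=s$. Otherwise (4) gives $F(r,s)=d(s)\ge F(s,t)=d(B)$, and (2) gives $F(r,t)\ge d(B)$.

Condense $B$ into $r$, take an equivalent tree of $G/B$ by induction, and attach each $v\in B\setminus\{r\}$ to $r$ as a leaf. The old arcs are exact by Lemma 3(a), and the new arcs are exact by (4). □

### C. The Hierarchical Algorithm and Its Optimality

The algorithm maintains a current graph, initially $G$, whose vertices are divided into blocks. Let $H$ be the subgraph induced by a block, and let $T_H$ be a tree on that block. For an arc $st$ of $T_H$, the subtree containing $s$ after deletion of $st$ is a *branch* with *root* $s$. It is *interior* if no arc of the current graph joins it to a vertex outside the block.

Each condensation below is performed in the current graph, in $H$, and in $T_H$.

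*Hierarchical Clustering Algorithm (Wu and Leahy [1]):*

Step 1) Divide $V$ into blocks in any way.

Step 2) For each block, take any equivalent tree $T_H$ of its subgraph $H$, with weights computed in $H$.

Step 3) In each $T_H$, *permanently* condense every maximal subtree whose arcs have weight at least $\tau$ into one of its vertices. Then *temporarily* condense any number of interior branches, one at a time, each into its root. Store these branches with their weights.

Step 4) If there is more than one block, merge blocks so that fewer remain and return to Step 2.

Step 5) Starting from the last tree, restore the stored branches in reverse order, identifying each root with the node that now contains it. Call the result $T_c$.

Step 6) Delete the $K-1$ lightest arcs of $T_c$, breaking ties in any way.

In [1] the branches in Step 3 are the maximal interior ones. The proof does not need this restriction.

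*Theorem 2:* Let $G$ be a finite undirected graph with nonnegative capacities, and let $0\le\tau\le\infty$. Steps 1–5 can always be carried out, and the following hold for all choices made in them.

(i) $T_c$ is a partially equivalent tree of $G$ at threshold $\tau$.

(ii) For $2\le K\le M$, the tree $T_c$ has at least $K-1$ arcs lighter than $\tau$ if and only if some $K$-partition has cost below $\tau$. In that case Step 6 returns a $K$-partition of least cost. If, in addition, every surviving arc is heavier than every deleted arc, this optimum is unique.

(iii) In the case described in (ii), deleting the $K-1$ lightest arcs of any equivalent tree of $G$ gives the same cost as Step 6, and the same partition if the optimum is unique. For any $\theta\le\tau$, deleting all arcs lighter than $\theta$ gives the same partition in both trees.

*Proof:* The trees in Step 2 exist by Theorem 1. Condensing a subtree of $T_H$ keeps $T_H$ equivalent for $H$, since each surviving arc keeps its cut and no flow value decreases. In particular, the last tree is equivalent for the last current graph.

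Now undo *all* the condensations in reverse order, each time attaching the condensed subtree at the vertex into which it was condensed. We claim that the tree remains $\tau$-equivalent for the current graph.

Consider the condensation of a subtree $R$ with vertex set $B$. Let $H$, $T_H$, and the functions $d$, $F$ of the current graph be as they were just before it. Restricting a cut to $H$ cannot increase its value. Hence every arc $e=uv$ of $T_H$ satisfies

$$w_H(e)=F_H(u,v)\le F(u,v).\tag{5}$$

By Lemma 3, we need only check that (a) or (b) holds and that the arcs of $R$ are $\tau$-exact once attached.

*Permanent condensation.* By (5) and (2), $F\ge\tau$ on all pairs in $B$. This is (b). It also shows that the attached arcs are $\tau$-exact and have weight at least $\tau$.

*Temporary condensation.* Let $R$ be the branch with root $s$ defined by the arc $st$. Let $e=uv$ be $st$ or an arc of $R$, and let $Z\subseteq B$ be its side in $T_H$ not containing $t$. Since $R$ is interior, $d(Z)=w_H(e)$. By (5), $Z$ is a minimum cut for $u,v$ in the current graph. For $e=st$ this is (a). For $e$ in $R$, the set $Z$ is still a side of $e$ after attachment, so $e$ is exact and has its stored weight.

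This proves the claim, and we end with a $\tau$-equivalent tree $T$ of $G$. The tree $T_c$ is $T$ with the arcs of the permanently condensed subtrees contracted. Those arcs have weight at least $\tau$, so Lemma 1 gives (i).

Apply Lemma 2 to $T$. The least cost lies between $[w_{K-1}]$ and $w_{K-1}$, so it is below $\tau$ exactly when $w_{K-1}<\tau$. Since $T$ and $T_c$ have the same arcs lighter than $\tau$, this is the first assertion of (ii). Step 6 then returns $P_K$ for some ordering of tied arcs, and every other $K$-partition $Q$ satisfies

$$J(P_K)=w_{K-1}\le[w_K]\le J(Q).$$

The first inequality is strict if $w_{K-1}<w_K$. This proves (ii).

The same reasoning with $\tau=\infty$ shows that any equivalent tree gives an optimum, which proves the first assertion of (iii). Finally, by Lemma 1, deleting the arcs lighter than $\theta$ from either tree leaves $u$ and $v$ together exactly when $F(u,v)\ge\theta$. □

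The individual condensation results of [1] are single steps of this proof. Theorems 4 and 5 and Corollary 3 there are the permanent case, with $\tau$ the least flow between two vertices of the condensed set, computed in $G$ or in a subgraph. Theorem 6 there is the temporary case with $\tau=\infty$.

### D. An Example

Take the arcs $ab$, $bc$, $ac$, $cx$, $cy$, $xy$ with capacities $3,2,1,1,1,9$. Let $\tau=5$ and use the blocks $\{a,b,c\}$ and $\{x,y\}$.

The first local tree has arcs $ab$ and $bc$ of weights 4 and 3. Its interior branch on $\{a,b\}$ is temporarily condensed into $b$. The second block is permanently condensed. What remains is a path on three vertices, and restoring the branch gives

$$a\overset{4}{\text{ --- }}b\overset{3}{\text{ --- }}c\overset{2}{\text{ --- }}\{x,y\}.$$

The unique optimal 3-partition is therefore $\{a,b\},\{c\},\{x,y\}$, of cost 3.

This graph also shows why Theorem 1 uses a vertex of largest degree. The set $\{a,b\}$ is a minimum cut for $a,c$. Condensing it into $a$ would make $b$ a leaf of weight $d(b)=5$, whereas $F(a,b)=4$.

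The uniqueness condition in Theorem 2(iii) cannot be dropped. In a triangle with unit capacities, each of the three 2-partitions is obtained by deleting a lightest arc of some equivalent tree.

## IV. Comparison with Earlier Proofs

The proof in [1] quotes two theorems of Gomory and Hu. It treats permanent condensation through a chain of four statements, and temporary condensation by following a specially ordered run of the Gomory–Hu algorithm. Here both reduce to the inequality $d(X\cup B)\le d(X)$. No run has to be followed, because (3) also covers pairs containing the condensed vertex. Any equivalent tree of the condensed graph can therefore be used unchanged.

The existence theorem, which [1] does not prove, then costs only the star step. The induction in [4] introduces trees on terminal sets together with partitions of the vertices. It recurses on both sides of a cut and then determines where to join the two trees. Theorem 1 is its own induction hypothesis, recurses once, and adds leaves at a known vertex. The existence proof in [5] uses basis exchange over the two-element field, repeated uncrossing within a family of cuts, and a separate theorem converting that family into a tree. None of these is needed here.

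The arguments of [2], [3], and [5] also show that an equivalent tree can be found with $M-1$ maximum flow computations. We do not reprove that bound. It plays no part in the optimality theorem, which holds however the local trees are found.

## V. Conclusion

We have proved that the hierarchical method of Wu and Leahy returns an optimal partition whenever the optimal cost is below the condensation threshold, together with their uniqueness condition and the partial cut and flow equivalence of their tree. Submodularity enters once, in Lemma 3. Applied to stars, that lemma produces equivalent trees. Applied to subtrees of local trees, it proves the hierarchical construction correct.
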